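# Dual ascent on directed graphs with independent packet losses: convergence in finite dimensions and sharp thresholds in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's dual ascent algorithm for directed graphs with unreliable communications is known to converge if the delays are bounded, the weights are bounded below and the dual iterates are bounded. We study it under i.i.d. random rounds in which every node and edge has a positive chance of being active, with a proximal step after each round. In $\mathbb R^m$, the estimates converge almost surely without any of the three assumptions. The extension to Hilbert spaces has a sharp limit. For synchronous rounds in which the edges lose packets independently, with possibly different probabilities at most $q$, almost sure convergence holds for all graphs and all problems if and only if $q\le 1/2$. If the dual iterates are assumed to be bounded, the exact condition is $q\le1/\sqrt2$.

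## 1. Introduction

Fix a strongly connected directed graph $G=(V,E)$ with $n\ge2$ nodes and no loops or parallel edges, and a real Hilbert space $X$. The nodes wish to solve

$$\min_{x\in X}\ \sum_{i\in V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big],\tag{1.1}$$

where the $f_i$ are proper closed convex functions whose domains have a common point. Node $i$ knows only $f_i$, $\bar x_i$ and its out-degree $d_i$, and the packets it sends may be lost. We write $x^*$ for the minimizer.

When all $f_i$ vanish, (1.1) is the averaged consensus problem. Ratio consensus with running sums solves it almost surely under independent packet losses [HVD16]; see [GS26] for rates. An asynchronous version is due to Bof, Carli and Schenato [BCS17], and [OPS18] allows the delays to grow logarithmically. In these algorithms every new estimate is an average of old ones, so an outage cannot increase the largest error.

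Pang [Pan18a] recognized the algorithm of [BCS17] as a dual ascent method and added a proximal step to solve (1.1) in $\mathbb R^m$. His convergence theorem [Pan18a, Theorem 3.3] assumes that every operation recurs within $K$ iterations, that the node weights stay above some $\bar\epsilon>0$, and that the dual iterates are bounded. The linear rate for smooth functions in [Pan18b] also uses the first two assumptions. For undirected graphs, [Pan18c] dispenses with bounded dual iterates by the methods of [BD86, GM89], and [NN15] treats a randomized dual method.

As soon as one edge loses packets independently with positive probability, the assumption on $K$ fails almost surely. The weights may also come arbitrarily close to zero. The dual objective controls only a weighted sum of squared errors, so it then says little about the estimates at the lighter nodes.

### 1.1. Contributions of this paper

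We determine how far the convergence theorem extends to the i.i.d. schedules of Section 2.

- In $\mathbb R^m$, the estimates converge almost surely under every such schedule. The largest squared error over all time has expectation at most a constant times the initial duality gap (Theorem 3.8).
- For synchronous rounds with independent losses of probability at most $1/2$, the same holds in every Hilbert space, with a constant independent of the dimension. With bounded dual iterates, convergence persists up to $1/\sqrt2$ (Theorem 3.5).
- Neither number can be increased (Theorem 4.4). For each $q>1/2$ there is a network with only two unreliable edges on which the constant grows exponentially with the dimension. On this network, a problem in $\ell^2$ has almost surely unbounded estimates although its duality gap tends to zero. For $q>1/\sqrt2$, this happens with bounded dual iterates.

The thresholds have a simple source. A proximal step can multiply the disagreement between the nodes by up to $\sqrt2$, while an outage survives another round with probability $q$. We construct networks that sustain nearly this factor by using new coordinates as the outage goes on. We also prove that no exponential growth can be sustained during an outage in a fixed dimension.

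## 2. Algorithm description

As in [HVD16, Pan18a], we regard data that have been sent but not received as stored on the edge. Each *location* $\alpha\in V\cup E$ has a weight $s_\alpha\ge0$. If $s_\alpha>0$, it also has a value $x_\alpha\in X$; otherwise it is *empty*. Each node has a dual variable $z_i\in X$. To *merge* weighted values is to add the weights and take the weighted mean of the values. The operations of [Pan18a] are as follows.

- **A (node $i$ sends).** Divide $s_i$ by $d_i+1$. Merge a *packet* with this new weight and with value $x_i$ into each edge leaving $i$.
- **B (edge $(j,i)$ delivers).** Merge the content of the edge into node $i$, and empty the edge.
- **C (proximal step at $i$).** Replace $(x_i,z_i)$ by the unique pair satisfying
$$z_i^+=z_i+s_i(x_i-x_i^+)\in\partial f_i(x_i^+).$$

**Algorithm 2.1.** Start with $s_i=1$, $x_i=\bar x_i$, $z_i=0$ and empty edges, and apply C at every node. This gives the state at time $0$. In round $k=1,2,\dots$, a set $\Omega_k\subset V\cup E$ is active. Apply A at its nodes, then B at its edges, then C at every node. This gives the state at time $k$, denoted by a superscript $k$.

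Thus $s_i^k>0$ and $z_i^k\in\partial f_i(x_i^k)$ for all $k$. A node that receives nothing in a round may skip C, which would change nothing.

A *random schedule* is an i.i.d. sequence $(\Omega_k)$ with $\mathbb P(\alpha\in\Omega_1)>0$ for every $\alpha\in V\cup E$. An example is the protocol of [BCS17] with the waking node and the losses drawn afresh in each round. For $q<1$, a random schedule is *$q$-lossy* if every node is always active and the edges $e$ are inactive independently, with probabilities $q_e\le q$.

Let $\bar m=\frac1n\sum_i\bar x_i$. Up to a constant, the objective in (1.1) is $P(x)=\sum_if_i(x)+\frac n2\|x\|^2-n\langle\bar m,x\rangle$. The duality gap is

$$\Gamma=P(x^*)+\sum_if_i^*(z_i)+\sum_\alpha\tfrac{s_\alpha}2\|x_\alpha\|^2,$$

and $\Gamma_k<\infty$ is its value at time $k$. The next facts are essentially in [Pan18a].

**Proposition 2.2.** (Duality gap) *Merging values $v_l$ of weights $w_l$ into their mean $\bar v$ lowers $\Gamma$ by $\frac12\sum_lw_l\|v_l-\bar v\|^2$. Operation C lowers $\Gamma$ by at least $\frac{s_i}2\|x_i^+-x_i\|^2\ge\frac1{2n}\|z_i^+-z_i\|^2$. At each time $k$, and for every $c\in X$,*

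$$\Gamma\ge\sum_\alpha\tfrac{s_\alpha}2\|x_\alpha-x^*\|^2,\tag{2.1}$$

$$\Gamma=P(x^*)-\Big[\sum_if_i(x_i)+\tfrac n2\|c\|^2-n\langle\bar m,c\rangle\Big]+\sum_i\langle z_i,x_i-c\rangle+\sum_\alpha\tfrac{s_\alpha}2\|x_\alpha-c\|^2.\tag{2.2}$$

*Proof.* The first claim is the variance identity. The second follows from $f_i^*(z_i)-f_i^*(z_i^+)\ge\langle x_i^+,z_i-z_i^+\rangle$ and $s_i\le n$. All operations preserve

$$\sum_\alpha s_\alpha=n,\qquad\sum_\alpha s_\alpha x_\alpha+\sum_iz_i=n\bar m.\tag{2.3}$$

Expand the squares using (2.3). Then (2.1) follows from $f_i(x^*)+f_i^*(z_i)\ge\langle z_i,x^*\rangle$, and (2.2) from $f_i(x_i)+f_i^*(z_i)=\langle z_i,x_i\rangle$. ∎

## 3. Convergence analysis

We first bound how fast the values can spread out. We then show that they are close to $x^*$ after each block of rounds with enough communication. Comparing the two effects gives the convergence theorems.

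### 3.1. Growth of the radius

Define the *radius* about $c\in X$ by $R_k(c)=\max\{\|x_\alpha^k-c\|:s_\alpha^k>0\}$.

**Lemma 3.1.** (One and two rounds) *If the data received by node $i$ in round $k+1$ have mean $v'$, then*

$$\|x_i^{k+1}-c\|^2\le\|x_i^k-c\|^2+\|v'-c\|^2.\tag{3.1}$$

*Hence $R_{k+1}(c)\le\sqrt2R_k(c)$. Moreover, there is $\theta\in[\sqrt2,2)$, depending only on $n$, such that $R_{k+2}(c)\le\theta R_k(c)$.*

*Proof.* Translate so that $c=0$. Put $p_l=x_i^{k+l}$ and $w_l=s_i^{k+l}$, and let $v_l$ be the value at $i$ just before C in round $k+l$. Then $z_i^{k+l}-z_i^{k+l-1}=w_l(v_l-p_l)$. Monotonicity of $\partial f_i$ gives $g_l:=\langle p_l-p_{l-1},v_l-p_l\rangle\ge0$. We also have the identity

$$\|p_l\|^2=\|p_{l-1}\|^2+\|v_l\|^2-2g_l-\|p_l-p_{l-1}-v_l\|^2.\tag{3.2}$$

The inequality $g_1\ge0$ reads $\|p_1-p_0\|^2\le\langle p_1-p_0,v_1-p_0\rangle$. Since $v_1-p_0=\lambda(v'-p_0)$ with $0<\lambda<1$, it remains true with $v'$ in place of $v_1$. So (3.2) gives (3.1). Received data and edge values are averages of values at time $k$, which gives the bound for one round.

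For two rounds, scale so that $R_k(0)\le1$. Then $\|p_0\|,\|v_1\|\le1$ and $\|v_2\|\le\sqrt2$. Cyclic monotonicity of $\partial f_i^*$ at the three dual iterates gives $w_1g_1+w_2\langle p_2-p_0,v_2-p_2\rangle\ge0$. As $w_1\le nw_2$,

$$ng_1+g_2+\langle p_1-p_0,v_2-p_2\rangle\ge0.\tag{3.3}$$

The three norm bounds, $g_1,g_2\ge0$ and (3.3) involve only five vectors, so we may regard them as defining a compact subset of $(\mathbb R^5)^5$. On this set $\|p_2\|\le2$ by (3.2). Equality would force $g_1=g_2=0$, $\|p_1\|^2=2$ and $v_2-p_2=-p_1$. Then (3.3) would say $\langle p_0,p_1\rangle\ge2$, which is impossible. So the maximum of $\|p_2\|$ is less than $2$. Edge values at time $k+2$ have norm at most $\sqrt2$. ∎

### 3.2. Good blocks

We follow weight through the graph with a *marker*. A marker at a node may stay there, or leave with a packet when the node sends. A marker on an edge moves to the head of the edge at the next delivery. The weight of the location or packet holding the marker falls by at most a factor $n$ per round.

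Cut time into consecutive blocks of $L$ rounds. A block is *good* if, for every location $\alpha$ and node $j$, a marker starting at $\alpha$ can be at $j$ at a moment in the block when $j$ sends. Otherwise it is *bad*. Let $\beta_L$ be the probability that a block is bad.

A block is good if it contains $2n$ disjoint intervals in each of which every location is active at least once. Cutting it into $2n$ nearly equal parts shows that, for every random schedule,

$$\beta_L\to0\ \text{ exponentially fast as }L\to\infty.\tag{3.4}$$

Fix $L$ with $\beta_L<1$. Let $k_1<k_2<\cdots$ be the end times of the good blocks, and put $\delta_j=\Gamma_{k_j-L}-\Gamma_{k_j}$. Then $\sum_{j\ge1}\delta_j\le\Gamma_0$.

**Lemma 3.2.** (Agreement) *There are points $c_j$ with $\|c_j-x^*\|^2\le2n\Gamma_{k_j-L}$ and $R_{k_j}(c_j)^2\le6Ln^{L+1}\delta_j$.*

*Proof.* There are at most $n^2$ locations, so one of them has weight at least $1/n$ at time $k_j-L$. Let $c_j$ be its value. The first bound follows from (2.1).

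A marker starting there can end the block at any node. It can also end at any nonempty edge, by leaving with the last packet sent on that edge. Its weight is always at least $n^{-L-1}$. Its value changes at most three times per round: on entering an edge, when the deliveries are merged into its node, and in C. By Proposition 2.2, the squared lengths of these changes sum to at most $2n^{L+1}\delta_j$. Now apply the Cauchy–Schwarz inequality. ∎

The first part of the next proof adapts [BD86, GM89]. The second uses a recursion familiar from block coordinate descent [BT13].

**Proposition 3.3.** (Convergence of the gap) *For every random schedule, $\Gamma_k\to0$ almost surely. Almost surely on the event that the dual iterates are bounded, $\sum_j\delta_j^{\gamma/2}<\infty$ for all $\gamma\in(1,2]$.*

*Proof.* The law of large numbers gives $k_j=O(j)$, and Proposition 2.2 gives $\|z_i^k-z_i^0\|\le\sqrt{2nk\Gamma_0}$. Since $\sum\delta_j<\infty$, there is a subsequence along which $j\delta_j\to0$ and $c_j$ converges weakly to some $\hat x$. Apply (2.2) at time $k_j$ with $c=c_j$. Along the subsequence, the last two sums tend to zero by Lemma 3.2. The bracket has lower limit at least $P(\hat x)\ge P(x^*)$, by weak lower semicontinuity. As $\Gamma_k$ is nonincreasing and nonnegative, it tends to zero. In particular, $R_{k_j}(x^*)\to0$.

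Suppose the dual iterates are bounded, and let $(z_i^*)$ be a weak cluster point of $(z_i^{k_j})$. Then $z_i^*\in\partial f_i(x^*)$, and $\sum_iz_i^*=n(\bar m-x^*)$ by (2.3). The bracket in (2.2) is therefore at least
$$P(x^*)+\tfrac n2\|c-x^*\|^2+\sum_i\langle z_i^*,x_i-c\rangle.$$
By Lemma 3.2, there is a finite random $C$ with $\Gamma_{k_j}^2\le C\delta_j\le C(\Gamma_{k_{j-1}}-\Gamma_{k_j})$. While the gap is positive, $1/\Gamma_{k_j}$ thus increases by at least $\min\{1/(2C),1/\Gamma_0\}$ at each step. Hence $\Gamma_{k_j}=O(1/j)$. Hölder's inequality gives $\sum_{J<j\le2J}\delta_j^{\gamma/2}=O(J^{1-\gamma})$, and we sum over powers of two. ∎

**Proposition 3.4.** (Convergence criterion) *Suppose that throughout any bad block, the radius about any point is at most $\Lambda\ge1$ times its value at the start of the block.*

1. *If $\beta_L\Lambda^2<1$, then $x_i^k\to x^*$ almost surely for all $i$, and*
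$$\mathbb E\Big[\sup_k\max_i\|x_i^k-x^*\|^2\Big]\le C\,\Gamma_0,\tag{3.5}$$
*where $C$ depends only on $n,L,\beta_L$ and $\Lambda$.*
2. *If $\beta_L\Lambda^\gamma<1$ for some $\gamma\in(1,2]$, then $x_i^k\to x^*$ for all $i$, almost surely on the event that the dual iterates are bounded.*

*Proof.* Put $k_0=0$, $c_0=x^*$ and $\delta_0=\Gamma_0$, so that $R_0(c_0)^2\le2\delta_0$. Let $N_j$ be the number of bad blocks between $k_j$ and $k_{j+1}$. It is independent of the history $\mathcal F_j$ up to time $k_j$, and $\mathbb P(N_j=l)\le\beta_L^l$. By Lemmas 3.1 and 3.2,
$$Z_j:=\max_{k_j\le k\le k_{j+1}}R_k(c_j)\le C\Lambda^{N_j}\delta_j^{1/2}.$$
Hence $\mathbb E[Z_j^\gamma\mid\mathcal F_j]\le C\delta_j^{\gamma/2}$ whenever $\beta_L\Lambda^\gamma<1$.

In case (1), this gives $\mathbb E\sum_jZ_j^2\le C\Gamma_0$. In case (2), Proposition 3.3, Markov's inequality and the conditional Borel–Cantelli lemma give $Z_j\to0$ on the stated event. Finally, $\|x_i^k-x^*\|\le Z_j+\|c_j-x^*\|$ for $k_j\le k\le k_{j+1}$. The last term is at most $\sqrt{2n\Gamma_0}$ and tends to zero. ∎

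### 3.3. Convergence result in Hilbert space

**Theorem 3.5.** (Up to the thresholds) *Let $X$ be any real Hilbert space, and let the schedule be $q$-lossy.*

1. *If $q\le1/2$, then $x_i^k\to x^*$ in norm almost surely for all $i$, and (3.5) holds with $C$ depending only on the graph and the loss probabilities.*
2. *If $q\le1/\sqrt2$, then $x_i^k\to x^*$ in norm for all $i$, almost surely on the event that the dual iterates are bounded.*

*Proof.* A marker needs at most $n$ deliveries to reach a given node along a fixed path. In each round it advances with conditional probability at least $1-q$, and it suffices to arrive within $L-1$ rounds. So for $L>n$,
$$\beta_L\le n^3\sum_{l<n}\binom{L-1}lq^{L-1-l}\le n^3L^nq^{L-n}.$$
By Lemma 3.1 we may take $\Lambda=\sqrt2\,\theta^{L/2}$. Then $\beta_L\Lambda^\gamma\to0$ as $L\to\infty$, provided $q\theta^{\gamma/2}<1$. Since $\theta<2$, this holds with $\gamma=2$ in case (1), and with some $\gamma>1$ in case (2). Apply Proposition 3.4. ∎

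### 3.4. Convergence result in finite dimensions

In this subsection $X=\mathbb R^m$, and $\Omega$ is a proper subset of $V\cup E$. We show that the radius grows subexponentially while only locations in $\Omega$ are active. The idea is to follow the mean of everything a node will send in the future. Such a mean can grow quickly in a given direction only for a limited time, and there are essentially finitely many directions. The last step is similar in spirit to the length bounds for steepest descent curves in [MP91].

The arguments apply from any state with $s_i>0$ and $z_i\in\partial f_i(x_i)$. We translate so that $c=0$, write $R_t=R_t(0)$, and assume $R_0>0$, since otherwise all $R_t$ vanish. Constants $C$ may change from line to line, and depend only on $G$, $m$ and a parameter $\eta\in(0,1)$.

**Lemma 3.6.** (Regular outages) *Suppose $\Omega_t\subset\Omega$ for all $t\ge1$, and every element of $\Omega$ is active at least once in any $K$ consecutive rounds. Then $R_L\le e^{\eta L+CK}R_0$ for all $L$.*

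*Proof.* **Step 1: reduction to the sending nodes.** Let $V'=\Omega\cap V$, and let $E'$ consist of the edges in $\Omega$ with both ends in $V'$. After $K$ rounds, every edge in $\Omega$ whose tail is outside $V'$ is empty forever. We restart the clock there, at the cost of a factor $2^{K/2}$. Now $V'\cup E'$ receives nothing from outside.

Let $r_t$ be the largest norm of a value in $V'\cup E'$ at time $t$, or $0$ if $V'$ is empty. Every other edge holds an average of its initial content and packets from $V'$. So (3.1) gives
$$R_L\le\sqrt{L+1}\,\max\{R_0,r_0,\dots,r_L\}.$$
Since $\eta$ is arbitrary, it suffices to prove the bound for $r_L$.

**Step 2: future packets.** For $i\in V'$, let $\mu_i^u$ be the weight of each packet sent by $i$ in round $u$, or $0$ if there is none. The value of that packet is $x_i^{u-1}$. Put $U_i^t=\sum_{u>t}\mu_i^u$.

Let $\mathsf D=\operatorname{diag}(d_i)_{i\in V'}$, and let $\mathsf A_{ij}$ be $1$ if $(j,i)\in E'$ and $0$ otherwise. Since $G$ is strongly connected and $\Omega\ne V\cup E$, every node of $V'$ has a path in $E'$ to a node with an out-edge outside $E'$. So the column-substochastic matrix $\mathsf{AD}^{-1}$ has spectral radius less than one. Hence $(\mathsf D-\mathsf A)^{-1}\ge0$. Its $(i,j)$ entry is positive exactly when $j$ belongs to the set $S_i\ni i$ of nodes with a path to $i$ in $E'$.

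Let $b_j^t$ be the total weight at time $t$ on $j$ and on the edges of $E'$ entering $j$. Then $W_i^t=\sum_{j\in S_i}b_j^t$ is nonincreasing in $t$. By conservation of weight, the partial sums $U$ of $U^t$ satisfy $(\mathsf D-\mathsf A)U\le b^t$. So $U^t$ is finite. All weights in $V'\cup E'$ therefore tend to zero, and $(\mathsf D-\mathsf A)U^t=b^t$. Thus
$$C^{-1}W_i^t\le U_i^t\le CW_i^t.$$

We claim that

$$\sum_{u>t}\mu_i^u\|x_i^{u-1}\|^2\le CU_i^tr_t^2,\qquad\|z_i^N-z_i^u\|\le Cr_t\sqrt{U_i^tU_i^u}\quad(t\le u\le N).\tag{3.6}$$

Call $s\|x\|^2$ the *energy* of a value $x$ of weight $s$. Fix $i,t,N$, and put
$$W=W_i^t,\qquad Q_j=\sum_{t<u\le N}\mu_j^u\|x_j^{u-1}\|^2,\qquad\mathcal Q=\sum_{j\in S_i}\big(Q_j+s_j^N\|x_j^N\|^2\big).$$
The vector $s_jx_j+z_j$ changes only through data sent and received. So for $j\in S_i$, the difference $z_j^N-z_j^t$ is a signed sum of weighted values: the contents of $j$ at times $t$ and $N$, and the data sent and received in between. Their total weight is at most $CW$, and their total energy is at most $C(Wr_t^2+\mathcal Q)$. By Cauchy–Schwarz,
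$$\|z_j^N-z_j^t\|\le C\sqrt{W(Wr_t^2+\mathcal Q)}.$$

Merging does not increase energy, and operation C increases it by at most twice the decrease of $f_j^*(z_j)$. Also, $f_j^*(z_j^t)-f_j^*(z_j^N)\le\langle x_j^t,z_j^t-z_j^N\rangle$. Therefore
$$d_jQ_j+s_j^N\|x_j^N\|^2\le(\mathsf AQ)_j+b_j^tr_t^2+2r_t\|z_j^N-z_j^t\|.$$
Applying $(\mathsf D-\mathsf A)^{-1}$ bounds the $Q_j$ for $j\in S_i$, and the same inequality then bounds the other terms of $\mathcal Q$. We obtain
$$\mathcal Q\le CWr_t^2+Cr_t\sqrt{W(Wr_t^2+\mathcal Q)},$$
so $\mathcal Q\le CWr_t^2$ for every $N$. This proves the first part of (3.6). The weighted values making up $z_i^N-z_i^u$ have total weight at most $CW_i^u$ and total energy at most $CW_i^tr_t^2$, which proves the second part.

It follows that $z_i^N$ has a limit $z_i^\infty$, that $s_i^Nx_i^N\to0$, and that the means
$$\xi_i^t=\frac1{U_i^t}\sum_{u>t}\mu_i^ux_i^{u-1}$$
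exist and satisfy $\|\xi_i^t\|\le Cr_t$. Let $M_t$ be the maximum of $R_0$ and all $\|\xi_j^u\|$ with $j\in V'$ and $u\le t$.

**Step 3: the means control the values.** We show that

$$r_t\le e^{CK}M_t.\tag{3.7}$$

Suppose $i$ sends in round $u>2nK$. A marker from the heaviest location counted in $W_i^{u-1-2nK}$ can be at $i$ at time $u-1$. Hence $\mu_i^u\ge e^{-CK}U_i^{u-1}$. Since
$$\mu_i^ux_i^{u-1}=U_i^{u-1}\xi_i^{u-1}-U_i^u\xi_i^u,$$
the value of the packet has norm at most $e^{CK}M_u$. For $u\le2nK$, the same bound follows from Lemma 3.1. Edges hold averages of packets and initial contents. The value at a node arises from its last packet, or from its initial value, in at most $K$ rounds. So (3.1) gives (3.7).

**Step 4: growth of the means.** If $i\notin\Omega_t$, then $\xi_i^t=\xi_i^{t-1}$. Suppose $i\in\Omega_t$ and $t>K$. For $(j,i)\in E'$, let $\tau_j<t$ be the last earlier round in which this edge delivered. Just after sending, node $i$ has weight $\mu_i^t$, value $x_i^{t-1}$ and dual variable $z_i^{t-1}$. From then on, it receives exactly the packets sent by each such $j$ after round $\tau_j$. Conservation gives $d_iU_i^t=\mu_i^t+\sum_jU_j^{\tau_j}$, and a similar identity for $s_ix_i+z_i$. Equivalently,

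$$\begin{aligned}(d_i+1)U_i^t&=U_i^{t-1}+\sum_jU_j^{\tau_j},\\(d_i+1)U_i^t\xi_i^t&=U_i^{t-1}\xi_i^{t-1}+\sum_jU_j^{\tau_j}\xi_j^{\tau_j}+z_i^{t-1}-z_i^\infty.\end{aligned}$$

Consequently,

$$\|\xi_i^t-w_i^t\|\le M_{t-1},\qquad\text{where }w_i^t=\frac{z_i^{t-1}-z_i^\infty}{(d_i+1)U_i^t}.\tag{3.8}$$

Let $u\ge t'\ge t$. By monotonicity of $\partial f_i$ and (3.6),

$$\begin{aligned}\langle x_i^u,z_i^{t-1}-z_i^\infty\rangle&\le\langle x_i^{t-1},z_i^{t-1}-z_i^u\rangle+\langle x_i^u,z_i^u-z_i^\infty\rangle\\&\le CU_i^{t-1}r_{t-1}^2+C\|x_i^u\|\,r_{t-1}\sqrt{U_i^{t-1}U_i^{t'}}.\end{aligned}$$

Average over $u\ge t'$ with weights $\mu_i^{u+1}/U_i^{t'}$. By (3.6), the average of $\|x_i^u\|$ is at most $Cr_{t-1}(U_i^{t-1}/U_i^{t'})^{1/2}$. Since $U_i^{t-1}\le(d_i+1)U_i^t$, we get

$$\langle\xi_i^{t'},w_i^t\rangle\le Cr_{t-1}^2\le e^{CK}M_{t-1}^2.\tag{3.9}$$

**Step 5: counting directions.** Call a round $t>K$ *fast* if $M_t>(1+\eta)M_{t-1}$. For each fast round, choose $i$ with $\|\xi_i^t\|=M_t$; necessarily $i\in\Omega_t$. Put $\nu_t=\xi_i^t/M_t$. By (3.8),
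$$\langle\nu_t,w_i^t\rangle\ge M_t-M_{t-1}\ge\eta M_t/2,\qquad\|w_i^t\|\le2M_t.$$
Partition the unit sphere of $\mathbb R^m$ into finitely many cells of diameter at most $\eta/8$. Classify the fast rounds by the node $i$ and the cell containing $\nu_t$. There are at most $C$ classes.

If $t\le t'$ are in the same class, then $\langle\xi_i^{t'},w_i^t\rangle\ge\eta M_tM_{t'}/4$. So (3.9) gives $M_{t'}\le e^{CK}M_{t-1}$. As $M_t$ is nondecreasing, the ratios $M_t/M_{t-1}$ over one class have product at most $e^{CK}$. Also $M_K\le C2^{K/2}R_0$. Therefore $M_L\le(1+\eta)^Le^{CK}R_0$, and (3.7) completes the proof. ∎

**Proposition 3.7.** (Arbitrary outages) *If $\Omega_1,\dots,\Omega_L\subset\Omega$, then $R_L\le Ce^{\eta L}R_0$.*

*Proof.* We use induction on $|\Omega|$, for all $\eta$ at once. The case $\Omega=\emptyset$ is trivial. Cut the rounds successively into *epochs*, each a shortest interval in which all elements of $\Omega$ are active, and a remainder. The remainder misses some element of $\Omega$, and so does each epoch without its last round. By induction and Lemma 3.1, such a piece of length $\ell$ multiplies the radius by at most $Ce^{\eta\ell}$.

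Let $N(K)$ be the number of epochs longer than $K$. The other epochs form at most $N(K)+1$ unbroken strings. Extend each string by infinitely many rounds with active set $\Omega$, and apply Lemma 3.6 with $2K$ in place of $K$. Altogether, for every integer $K\ge1$,
$$\log(R_L/R_0)\le\eta L+C_1K\big(N(K)+1\big),$$
where $C_1$ depends only on $G,m,\eta$. Choose an integer $K_1$ with $\log K_1\ge C_1/\eta$. Since $\sum_{K\ge1}N(K)\le L$, some $K\le K_1$ satisfies $KN(K)\le L/\log K_1$. For this $K$, the right side is at most $2\eta L+C_1K_1$. Replace $\eta$ by $\eta/2$. ∎

**Theorem 3.8.** (Convergence in $\mathbb R^m$) *Let $X=\mathbb R^m$. For every random schedule, $x_i^k\to x^*$ almost surely for all $i$. Moreover, (3.5) holds with $C$ depending only on $G$, $m$ and the law of $\Omega_1$.*

*Proof.* Cut a bad block into epochs as above, with $V\cup E$ in place of $\Omega$. There are fewer than $2n$ epochs, and a remainder. By Proposition 3.7 and Lemma 3.1, we may take $\Lambda=Ce^{\eta L}$ in Proposition 3.4. By (3.4), we have $\beta_L\Lambda^2<1$ if we first choose $\eta$ small and then $L$ large. ∎

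## 4. Examples above the thresholds

Fix $q\in(1/2,1)$. We use a binomial tree to collect $2^T$ coordinates of comparable size into one vector in $T$ rounds. This multiplies the norm by about $2^{T/2}$. Four further rounds turn that vector into the inputs for the next collection.

Put
$$\rho=2^{T/2-4},\qquad\kappa=\frac{q^{T+4}}{3(T+4)},$$
and fix an integer $T$ so large that

$$\kappa\rho^2\ge8,\qquad\text{and also }\ \kappa\rho\ge4\ \text{ if }q>1/\sqrt2.\tag{4.1}$$

The integer $D$ below is sufficiently large in terms of $T$. In Lemmas 4.1 and 4.2, the constants in $O(\cdot)$ depend only on $T$.

### 4.1. The graph and its weights

The *tree nodes* are the integers $0\le v<2^T$. Let $|v|$ be the number of ones in the binary expansion of $v$. Let $\operatorname{rk}v$ be the number of trailing zeros, with $\operatorname{rk}0=T$. Each $v\ne0$ has an edge to its parent $v-2^{\operatorname{rk}v}$, so $0$ is the root. The descendants of $v$, including $v$, are the $u\in[v,v+2^{\operatorname{rk}v})$, and $u$ is at distance $|u|-|v|$ from $v$. Put
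$$b_u=2^T(T-|u|)+u,\qquad b=2^TT,\qquad a=2b+2.$$
Then $0\le b_u\le b$, and the following holds.

$(*)$ For $0\le t\le\operatorname{rk}v$, the unique minimizer of $b_u$ among the descendants of $v$ at distance at most $t$ is $v+2^t-1$. If $t\ge1$, its path to $v$ passes through the child $v+2^{t-1}$.

Add a *hub* $h$ and, for each tree node $v$, a *relay* $v'$, with edges $h\to v'\to v$. Add the edge $0\to h$, called the *gate*. The nodes so far form the *core*.

Next add $D^{a+b}-2$ *sinks*. Join core nodes to sinks so that $d_i+1=D^a$ for the hub and the tree nodes, and $d_{v'}+1=D^{a+b_v}$ for the relays. At least half of the edges leaving each core node go to sinks, and $0'$ is joined to every sink. Finally, join every sink to a new node $o$, and add the edge $o\to h$, called the *feed*. The graph is strongly connected.

All nodes send in every round. The feed fails with probability $q$, the gate fails with probability $1/(T+4)$, and the other edges never fail. This schedule is $q$-lossy.

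A *lap* consists of $T+4$ rounds in which the feed always fails and the gate fails only in round $T+3$. Its probability is at least $\kappa$. For $0\le t\le T$, we call round $t+2$ of a lap *phase $t$*. A state is *ready* if the gate is empty and the core nodes other than $h$ have total weight at most $D^{-b-1}s_h$. A packet *dominates* a node in a round if it supplies a fraction $1-O(1/D)$ of the weight of that node at the end of the round.

**Lemma 4.1.** (Weights in a lap) *A lap that starts in a ready state ends in a ready state, and has the following properties.*

1. *In round $1$, the packet from $h$ dominates each relay.*
2. *In phase $t\le\operatorname{rk}v$, node $v$ is dominated by the packet from $v'$ if $t=0$, and by the packet from $v+2^{t-1}$ if $t\ge1$.*
3. *If $t<t'\le\operatorname{rk}v$, the weight of $v$ after phase $t'$ is $O(1/D)$ times its weight after phase $t$.*
4. *In the last round, $h$ is dominated by the packet sent by the root in round $T+3$.*

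*Proof.* Let $w$ be the initial weight of $h$, and measure weights after round $l$ in units of $wD^{-al}$. In these units, each core node keeps its weight and sends a copy of it along each out-edge. The exception is a relay $u'$, which first multiplies its weight by $D^{-b_u}$. A packet that waits in the gate for a round is multiplied by $D^a$.

Nothing enters the core. So up to round $T+3$, the weight of a core node is a sum over $O(1)$ walks in the core, with pauses allowed. Each walk contributes at most $1$. Those not starting at $h$ contribute $O(D^{-b-1})$ in total. This proves (1).

Consider a walk from $h$ that ends at $v$ in phase $t$, and let $u'$ be its last relay. The walk contributes at most $D^{-b_u}$. The node $u$ is a descendant of $v$ at distance at most $t$, with equality only for the direct walk without pauses. By $(*)$, the direct walk through $u=v+2^t-1$ contributes $D^{-b_u}\ge D^{-b}$, and every other walk from $h$ contributes at most $1/D$ times as much. This proves (2). It also shows that the weight lies between $D^{-b}$ and $O(1)$ units, which gives (3) since $a>b$.

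The packet sent by the root in round $T+3$ waits for one round. It therefore brings at least $D^{a-b}=D^{b+2}$ units to $h$. All other contributions to the final core weights are $O(1)$. This proves (4), and shows that the final state is ready. ∎

To reach a ready state we use a *warm-up*. It consists of $L_1$ rounds without failures, then $L_2$ rounds in which both feed and gate fail, then one round in which only the feed fails.

After one round without failures the edges are empty. In further such rounds, the node weights evolve by a primitive column-stochastic matrix. Choose $L_1$ so that, from any starting state, they end within a factor $2$ of its Perron vector with sum $n$. In the next round the gate acquires a weight bounded below by a positive constant. While feed and gate fail, the total weight on the core nodes at least halves in each round. So we can choose $L_2$ such that every warm-up ends in a ready state, with at least half of the weight of $h$ just delivered by the gate.

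A *$J$-burst* is a warm-up followed by $J$ laps. Its probability is at least $\kappa_0\kappa^J$, where $\kappa_0>0$ is the probability of a warm-up. Let $\bar s_{v,l,t}$ be the weight that $v$ would have after phase $t$ of lap $l$ if the first $L_1$ rounds ended exactly at the Perron vector. Weights evolve by nonnegative linear maps. So in every burst, the actual weight is within a factor $2$ of the deterministic number $\bar s_{v,l,t}$.

### 4.2. The functions

Fix integers $J,N\ge1$ and a number $\epsilon>0$. Take a Euclidean space with an orthonormal basis consisting of $g_0$, the vectors $e_0,\dots,e_J$, and vectors $e_{l,u}$ for $1\le l\le J$ and $0\le u<2^T$. Its dimension is $J(2^T+1)+2$. Put $H_l=\epsilon\rho^l$ and $\omega_0=4n\epsilon(N+2)$. For $1\le l\le J$, put

$$g_l=2^{-T/2}\sum_ue_{l,u},\qquad\lambda_{l,t}=\frac{H_{l-1}}8\Big(3-\frac tT\Big),\qquad\omega_{v,l,t}=\frac{\bar s_{v,l,t}H_{l-1}}{32T}.$$

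Let $I(v,0)=\{v\}$, and for $t\ge1$ let $I(v,t)$ be the set of integers in $[v+2^{t-1},v+2^t)$. Take all $\bar x_i=0$, and define the following polyhedral functions.

- At the hub, take the indicator of $\operatorname{span}\{g_l+e_l:0\le l\le J\}$.
- At the relay $v'$, take the indicator of $\operatorname{span}\{e_{l-1}+e_{l,v}:1\le l\le J\}$.
- At the sinks and at $o$, take the indicator of $\{0\}$.
- At the tree node $v$, take
$$\sum_{l=1}^J\ \sum_{t=0}^{\operatorname{rk}v}\ \sum_{u\in I(v,t)}\omega_{v,l,t}\big(\langle x,e_{l,u}\rangle-\lambda_{l,t}\big)_+.$$
At the root, add the term $\omega_0(4\epsilon-\langle x,g_0\rangle)_+$.

Clearly $x^*=0$. Every function has infimum zero, so the gap before the initial proximal steps is $P(0)$. Hence

$$\Gamma_0\le4\epsilon\omega_0.\tag{4.2}$$

**Lemma 4.2.** (Amplification) *All values have nonnegative coordinates at all times. At the end of any $J$-burst contained in the first $N$ rounds, $\|x_h\|\ge\epsilon\rho^J$.*

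*Proof.* When $f_i$ is the indicator of a subspace, C is the orthogonal projection onto that subspace. Our spanning vectors are nonnegative with disjoint supports, so these projections preserve nonnegativity.

At a tree node, C acts on each coordinate separately, and fixes the coordinates on which the function does not depend. For a term $\omega(x-\lambda)_+$ it gives

$$z^+=\min\big\{\omega,\ \max\{0,\ z+s(x-\lambda)\}\big\}.\tag{4.3}$$

If $z^+>0$, then $x^+\ge\lambda$. Otherwise $x^+=x+z/s\ge x$.

For the additional term at the root, $z^+$ is the point of $[-\omega_0,0]$ nearest to $z+s(x-4\epsilon)$. If $z^+>-\omega_0$, then $x^+\ge4\epsilon$, and otherwise $x^+\ge x$. This proves nonnegativity. This last dual coordinate falls by at most $4n\epsilon$ per step, so the $g_0$ coordinate at the root is at least $4\epsilon$ at times $0,\dots,N$.

At the end of the warm-up, the hub therefore has $g_0$ coordinate at least $2\epsilon$ before C. Its $e_0$ coordinate after C is at least $\epsilon=H_0$. We show that if $\langle x_h,e_{l-1}\rangle\ge H:=H_{l-1}$ at the start of lap $l$, then $\langle x_h,e_l\rangle\ge\rho H$ at its end.

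By Lemma 4.1(1) and nonnegativity, the relay $v'$ has $e_{l,v}$ coordinate at least $(1-O(1/D))H/2$ after round $1$. We claim that after phase $t\le\operatorname{rk}v$,

$$\langle x_v,e_{l,u}\rangle\ge\lambda_{l,t}\qquad\text{for }v\le u<v+2^t.\tag{4.4}$$

We use induction on $t$. Let $u\in I(v,t)$, and consider the dominating packet in Lemma 4.1(2). For $t=0$ we use the bound at the relay, and for $t\ge1$ we use (4.4) at the child in phase $t-1$. In both cases, for large $D$, the $e_{l,u}$ coordinate at $v$ before C is at least $\lambda_{l,t}+H/(16T)$. The weight of $v$ is at least $\bar s_{v,l,t}/2$, so (4.3) raises the dual coordinate to $\omega_{v,l,t}$.

By Lemma 4.1(3) and nonnegativity, this dual coordinate falls by a total of $O(1/D)\,\bar s_{v,l,t}H<\omega_{v,l,t}$ in phases $t+1,\dots,\operatorname{rk}v$. It stays positive, so the primal coordinate is at least $\lambda_{l,t}$ after each of the phases $t,\dots,\operatorname{rk}v$. Since $\lambda_{l,t}$ decreases in $t$, this proves (4.4).

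After phase $T$, all $2^T$ coordinates $e_{l,u}$ at the root are at least $H/4$. By Lemma 4.1(4), the hub has $\langle x_h,g_l\rangle\ge2^{T/2}H/8$ before C in the last round. After the projection, $\langle x_h,e_l\rangle\ge2^{T/2}H/16=\rho H$. ∎

**Lemma 4.3.** (Dual iterates) *For every pattern of losses, $\|z_i^k\|\le5n\omega_0$ for all $i$ and $k$.*

*Proof.* Fix $k$. Let $Y_i$ be the sum of weight times value over the packets that $i$ has sent along one out-edge. Let $\Sigma_i$ be the same sum over all packets it has received. Put $O_i=d_iY_i+s_ix_i$. Then $O_i+z_i=\Sigma_i$, and coordinatewise
$$0\le d_iY_i\le O_i,\qquad0\le\Sigma_i\le\sum_{j:(j,i)\in E}Y_j.$$
At a node with a subspace constraint, $O_i\perp z_i$. At a tree node, $z_i\ge-\omega_0g_0$ coordinatewise. In both cases,
$$d_i\|Y_i\|\le\|O_i\|\le\|\Sigma_i\|+\omega_0\le\sum_{j:(j,i)\in E}\|Y_j\|+\omega_0.$$
Outside the core $Y_j=0$, and at most half of the out-edges of a core node stay in the core. Summing over the core gives $\sum_jd_j\|Y_j\|\le2n\omega_0$. Hence $\|z_i\|\le\|\Sigma_i\|+\|O_i\|\le5n\omega_0$. ∎

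### 4.3. Divergence result

**Theorem 4.4.** (Sharpness of both thresholds) *For every $q\in(1/2,1)$, there are a strongly connected graph with a node $h$ and a $q$-lossy schedule with only two unreliable edges such that the following hold.*

1. *For every large $J$, there is a polyhedral problem in dimension $O(J)$ with $\Gamma_0\le1$ and*
$$\mathbb P\Big(\sup_k\|x_h^k-x^*\|\ge2^J\Big)\ge1-e^{-J}.$$
*In particular, the best constant in (3.5) grows at least exponentially with the dimension.*
2. *There is a problem on $\ell^2$ for which $\sup_k\|x_h^k\|=\infty$ almost surely.*
3. *If $q>1/\sqrt2$, the dual iterates of the problem in (2) are bounded by a deterministic constant.*

*Proof.* Let $\ell_J=O(J)$ be the length of a $J$-burst. Use the functions of Section 4.2 with
$$\epsilon=(2/\rho)^J,\qquad N=\ell_J\Big\lceil\frac J{\kappa_0\kappa^J}\Big\rceil.$$
Cut the first $N$ rounds into intervals of length $\ell_J$. These are independent trials, so a $J$-burst occurs with probability at least $1-e^{-J}$. By Lemma 4.2, it produces $\|x_h^k\|\ge2^J$. By (4.1) and (4.2),
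$$\Gamma_0\le4\epsilon\omega_0=O\Big(J^2\big(4/(\kappa\rho^2)\big)^J\Big)=O(J^22^{-J}).$$
This proves (1).

For (2), take the Hilbert direct sum of these spaces over $J\ge1$, which is isometric to $\ell^2$. Define $f_i(x)=\sum_Jf_i^{(J)}(x^{(J)})$, where the superscript indicates the $J$th problem. The summands are nonnegative, closed and convex, and their values at $0$ are $O(J^22^{-J})$. So each $f_i$ is closed, convex and finite at $0$. All three operations act on each summand separately. By the Borel–Cantelli lemma, almost surely $\sup_k\|x_h^k\|\ge2^J$ for all large $J$.

If $q>1/\sqrt2$, then (4.1) shows that the $J$th problem has
$$\omega_0=O\Big(J^2\big(2/(\kappa\rho)\big)^J\Big)=O(J^22^{-J}).$$
These numbers are square summable, so Lemma 4.3 gives (3). ∎

## 5. Conclusion

Under i.i.d. schedules with a proximal step after each round, none of the three assumptions of [Pan18a, Theorem 3.3] is needed in $\mathbb R^m$. For $q$-lossy schedules on arbitrary graphs, the dimension-free guarantee holds exactly when $q\le1/2$. With bounded dual iterates, convergence in Hilbert space is guaranteed exactly when $q\le1/\sqrt2$. The duality gap tends to zero at every loss rate (Proposition 3.3), so it does not detect the failure above these thresholds.

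The examples use different loss probabilities on different edges, and their size grows as $q$ approaches the threshold. We have not determined the thresholds for a given graph, or for networks in which all edges have the same loss probability.

## References

[BCS17] N. Bof, R. Carli and L. Schenato, *Average consensus with asynchronous updates and unreliable communication*, IFAC-PapersOnLine 50 (2017), no. 1, 601–606.

[BD86] J. P. Boyle and R. L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, Lecture Notes in Statistics 37, Springer, 1986, 28–47.

[BT13] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim. 23 (2013), 2037–2060.

[GM89] N. Gaffke and R. Mathar, *A cyclic projection algorithm via duality*, Metrika 36 (1989), 29–54.

[GS26] B. Gerencsér and L. Szemerédi, *Convergence rate analysis of ratio consensus algorithms with column-allowable matrices*, arXiv:2605.28455.

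[HVD16] C. N. Hadjicostis, N. H. Vaidya and A. D. Domínguez-García, *Robust distributed average consensus via exchange of running sums*, IEEE Trans. Automat. Control 61 (2016), 1492–1507.

[MP91] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata 38 (1991), 211–227.

[NN15] I. Notarnicola and G. Notarstefano, *Asynchronous distributed optimization via randomized dual proximal gradient*, arXiv:1509.08373.

[OPS18] A. Olshevsky, I. Ch. Paschalidis and A. Spiridonoff, *Fully asynchronous push-sum with growing intercommunication intervals*, arXiv:1802.08634.

[Pan18a] C. H. J. Pang, *A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications*, arXiv:1809.09516.

[Pan18b] C. H. J. Pang, *Linear convergence of a dual optimization formulation for distributed optimization on directed graphs with unreliable communications*, arXiv:1811.11380.

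[Pan18c] C. H. J. Pang, *Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting*, arXiv:1804.11223.
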